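\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\col}{\operatorname{col}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bdiag}{\operatorname{blockdiag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newtheorem{assmp}{\bf Assumption}
\newtheorem{defn}{\bf Definition}
\newtheorem{pro}{\bf Problem}
\newtheorem{rem}{\bf Remark}
\newtheorem{lem}{\bf Lemma}
\newtheorem{thm}{\bf Theorem}
\newenvironment{Prf}{\noindent{\emph{Proof:}}}{\hfill $\Box$\par}

\begin{document}
\title{On the Least Order of Continuous Data-Driven Designs for Output-Feedback Stabilization and Output Regulation of Unknown Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
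\maketitle

\begin{abstract}
A known stabilizable and observable plant with $n$ states, $m$ inputs and $p$ outputs can be stabilized by a controller with $n$ states. The output-feedback controllers learned from data by value iteration use many more. This paper asks how many are needed.
We consider designs that see the plant only through its input-output behavior and return the matrices of a strictly proper linear controller of fixed order. We first show that the least order at which such a design can be continuous and stabilize every stabilizable and observable plant is exactly $n\min\{m,p\}$. The answer is the same for discontinuous designs that must tolerate small time-varying errors when used online.
If the plant is known to be controllable, the least order is unchanged when $n$ is a power of two, and exceeds $n(\min\{m,p\}-1)/2$ for every $n$.
We then show that, for output regulation with a known exosystem under the non-resonance condition, the least order over stabilizable and observable plants is $pn$ up to an additive term bounded independently of $n$.
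Finally, we show that below these orders no strict linear matrix inequality design that is continuous in the data can succeed for all plants.
\end{abstract}

\section{Introduction}
Adaptive dynamic programming computes feedback gains from measured trajectories instead of a model. With the state available, the linear quadratic regulator (LQR) problem was solved by policy iteration in \cite{Jiang2012} and by value iteration (VI) in \cite{Bian2016}. With only the output available, reference \cite{Rizvi2019} replaced the Luenberger observer by a bank of known filters of the kind used in adaptive observers \cite{Kreisselmeier1977}, and reference \cite{LLH2025} recast the resulting design as a state-feedback problem. For a plant with $n$ states, $m$ inputs and $p$ outputs, the bank has $n(m+p)$ states, while the observer it replaces has $n$.
Several works have since reduced this number. References \cite{XieNi2026} and \cite{ChenFu2026} showed that the filtered signals are linearly dependent when $p>1$, and extracted vectors of dimension $n(m+2)$ and $n(m+1)$, respectively. Reference \cite{NewParam2026} generated a filtered vector of dimension $n(m+1)$ directly. Reference \cite{Bosso2025} constructed filters for plants with a uniform observability index and designed the gain by linear matrix inequalities (LMIs).

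The same growth occurs in output regulation. A model-based regulator needs $n+n_z$ states, where $n_z$ is the dimension of the internal model \cite{Francis1976, Huang2004}. Data-driven output-based regulators were given in \cite{Chen2022} for tracking, and in \cite{Xie2023} with $n(m+p+q)+n_z$ states, where $q$ is the dimension of the exosystem. Lin and Huang \cite{LH2026}, whose paper is our starting point, lowered the order to $n(m+p)+n_z$ and required the plant to be only stabilizable. All of these results are upper bounds. They leave open whether the factor multiplying $n$ is a defect of the filters, or is the price of working from input-output data.

The closest negative result is classical. For $m,p\geq2$, a minimal realization cannot be chosen continuously as a function of the transfer matrix \cite{HK1976, Hazewinkel1977}; see also \cite{ByrnesHurt1979, Delchamps1985}. It does not settle the question, because a stabilizing controller need not realize the plant or any other prescribed system. Indeed, most multivariable plants can be stabilized with far fewer than $n$ states \cite{BP1970}. The topology of the set of stabilizing controllers of one plant was studied in \cite{TZL2023, Convex2027}. The obstruction found here concerns the choice of a controller across a family of plants.

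We study designs that depend on the plant only through its input-output behavior and return a strictly proper linear controller of fixed order. With $r=\min\{m,p\}$, our contributions are the following.
\begin{itemize}
\item[1)] The least order of a continuous design that stabilizes every stabilizable and observable plant is exactly $rn$. It is attained by an observer-based LQR controller, so asking for stability alone saves no states.
\item[2)] Continuity can be replaced by an operational requirement. Any design with fewer than $rn$ states, if refreshed online while the controller state keeps running, can be destabilized by arbitrarily small errors on one fixed compact set of plants.
\item[3)] If the plant is known to be controllable, the least order is still $rn$ when $n$ is a power of two, and exceeds $(r-1)n/2$ for every $n$.
\item[4)] For output regulation under the assumptions of \cite{LH2026}, the least order lies between $pn-(p+1)^2$ and $pn-p(p-1)+n_z$. Thus the factor $p$ that the internal model principle attaches to the exosystem also multiplies the order of the plant.
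\item[5)] Below these orders, no strict LMI design and no stability-preserving iteration can succeed for all plants, provided that it is continuous in the data.
\end{itemize}

Section \ref{sec:pre} recalls the existing control laws and formulates the problem. Section \ref{sec:upper} constructs control laws of reduced order. Section \ref{sec:main} proves the lower bounds, and Section \ref{sec:alg} applies them to learning algorithms. Two examples are worked out in Section \ref{sec:eg}, and Section \ref{sec:con} closes the paper.

\indent\textbf{Notation}
$\|\cdot\|$ is the Euclidean norm of the entries of a real or complex vector, matrix, or tuple of matrices. $\be_j$ is the $j$th coordinate vector, and $\mathbb{S}^D$ is the unit sphere of $\R^{D+1}$. For a square matrix $A$, $\lambda(A)$ is its spectrum and $\alpha(A)$ is the largest real part of an eigenvalue. A star denotes the conjugate transpose, and $\col$ stacks its arguments vertically. $\R^k[s]$ is the space of polynomials with coefficients in $\R^k$. Polynomials of bounded degree carry the topology of their coefficients.

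\section{Preliminaries and Problem Formulation}\label{sec:pre}

\subsection{Existing Results}
The plant and the exosystem are
\begin{equation}\label{plant}
\begin{aligned}
\dot x&=Ax+Bu+Ev, & y&=Cx,\\
\dot v&=Sv, & e&=Cx+Fv,
\end{aligned}
\end{equation}
with $x\in\R^n$, $u\in\R^m$, $y,e\in\R^p$ and $v\in\R^q$, where $n,m,p,q\geq1$. We write $\Pi=(A,B,C)$ and $r=\min\{m,p\}$. The assumptions below are those of \cite{LH2026}. The last two are needed only for output regulation.

\begin{assmp}\label{a1} $(A,B)$ is a stabilizable pair. \end{assmp}
\begin{assmp}\label{a2} $(A,C)$ is an observable pair. \end{assmp}
\begin{assmp}\label{a3} $\lambda(S)$ lies in the closed right half-plane, and the designer knows the minimal polynomial of $S$. \end{assmp}
\begin{assmp}\label{a4} The matrix $\begin{bmatrix}A-\lambda I&B\\C&0\end{bmatrix}$ has rank $n+p$ at each $\lambda\in\lambda(S)$. \end{assmp}

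Let $(G_1,G_2)$ consist of $p$ diagonal copies of a controllable single-input pair whose characteristic polynomial is the minimal polynomial of $S$. The internal model is
\begin{equation}\label{im}
\dot z=G_1z+G_2e,\qquad z\in\R^{n_z}.
\end{equation}
Put $Y=\begin{bmatrix}A&0\\G_2C&G_1\end{bmatrix}$ and $J=\begin{bmatrix}B\\0\end{bmatrix}$. The next lemma is standard \cite[Ch.~1]{Huang2004}.

\begin{lem}\label{lem:im}
Under Assumptions \ref{a1}, \ref{a3} and \ref{a4}, $(Y,J)$ is stabilizable. Under Assumption \ref{a3}, if a linear control law contains \eqref{im} and the closed-loop matrix is Hurwitz, then $e(t)\to0$ for all $E$, $F$ and all initial states.
\end{lem}

Let $\Lambda(s)$ be a monic Hurwitz polynomial of degree $n$, and let $\mathcal A$ be its companion matrix, so that
\begin{equation}\label{comp}
(sI-\mathcal A)^{-1}\be_n=\col(1,s,\dots,s^{n-1})/\Lambda(s).
\end{equation}
The control law of \cite{LH2026} consists of \eqref{im} and
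\begin{equation}\label{LH}
\begin{aligned}
u&=K_\zeta\zeta+K_zz,\\
\dot\zeta&=(I_{m+p}\otimes\mathcal A)\zeta+(I_{m+p}\otimes\be_n)\col(u,y),
\end{aligned}
\end{equation}
where the gains are learned by VI.

We will also use two Riccati gains. For a stabilizable and detectable triple, the equation
\[
A^TP+PA+C^TC-PBB^TP=0
\]
has a unique symmetric solution with $A-BB^TP$ Hurwitz \cite{Kucera1972}. Define
\[
\mathsf K(A,B,C)=-B^TP,\quad \mathsf L(A,B,C)=-\mathsf K(A^T,C^T,B^T)^T .
\]
Then $A+B\mathsf K$ and $A-\mathsf LC$ are Hurwitz. Both gains are continuous in the triple by the implicit function theorem, since the derivative of the equation in $P$ is an invertible Lyapunov operator. By uniqueness, the similarity
\begin{equation}\label{sim}
\Pi\mapsto T\cdot\Pi=(TAT^{-1},TB,CT^{-1})
\end{equation}
changes them to $\mathsf KT^{-1}$ and $T\mathsf L$.

\subsection{Problem Formulation}
Fix $n$, $m$, $p$ and $S$. Let $\Sigma$ be the set of triples satisfying Assumptions \ref{a1} and \ref{a2}, and let $\Sigma_S$ be the subset satisfying Assumption \ref{a4}. Let $\Sigma^c$ and $\Sigma_S^c$ be their subsets of controllable triples. These four sets are open and invariant under \eqref{sim}, and $\Omega$ will denote any one of them. Whenever $\Sigma_S$ or $\Sigma^c_S$ is used, we impose Assumption \ref{a3} and $p\leq\min\{m,n\}$, without which Assumption \ref{a4} cannot hold.

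A controller of order $N$ is a system
\begin{equation}\label{ctrl}
\dot\rho=A_c\rho+B_yy+B_ee,\quad u=C_c\rho,\quad \rho\in\R^N .
\end{equation}
This form includes \eqref{im} with \eqref{LH}. When $v=0$, only the triple $k=(A_c,B_c,C_c)$ with $B_c=B_y+B_e$ matters, and the closed-loop matrix is
\begin{equation}\label{cl}
\bA(\Pi,k)=\begin{bmatrix}A&BC_c\\B_cC&A_c\end{bmatrix}.
\end{equation}
When only stability is at issue, we identify the controller with $k$.

\begin{defn}\label{def:rule}
A \emph{design of order $N$} on $\Omega$ is a map $\kappa$ that assigns to each $\Pi\in\Omega$ the matrices of a controller \eqref{ctrl} and takes the same value at similar triples. It is \emph{stabilizing} if $\bA(\Pi,\kappa(\Pi))$ is Hurwitz for all $\Pi\in\Omega$. It is \emph{regulating} if, in addition, $e(t)\to0$ for all $E$, $F$ and all initial states.
\end{defn}

\begin{rem}\label{rem:data}
Two observable triples are similar exactly when they have the same input-output trajectories. Thus Definition \ref{def:rule} grants the designer the whole input-output behavior and withholds only the state coordinates. In particular, fix an input on a finite interval and record the output from $x(0)=0$ with $E=0$. This record is continuous in $\Pi$ and unchanged by \eqref{sim}. Any deterministic algorithm that turns it into a controller of order $N$ is therefore a design, and the design is continuous if the algorithm is.
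\end{rem}

Suppose that a design is used online, so that the controller matrices are refreshed from slightly inexact data while $\rho$ keeps running. If the data in use at time $t$ are those of a nearby plant $\hat\Pi(t)$, then, with $v=0$, the state $x_c=\col(x,\rho)$ obeys
\begin{equation}\label{online}
\dot x_c=\bA\big(\Pi,\kappa(\hat\Pi(t))\big)x_c .
\end{equation}

\begin{defn}\label{def:rob}
A design on $\Omega$, continuous or not, is \emph{robust} if for each compact $\cK\subset\Omega$ there is an $\epsilon>0$ with the following property. For every $\Pi\in\cK$ and every piecewise constant $\hat\Pi(t)\in\Omega$ with $\|\hat\Pi(t)-\Pi\|\leq\epsilon$, all solutions of \eqref{online} tend to zero.
\end{defn}

\begin{lem}\label{lem:controb}
Every continuous stabilizing design is robust.
\end{lem}
\begin{Prf}
Write $\bA_0=\bA(\Pi,\kappa(\Pi))$ and let $P>0$ solve $\bA_0^TP+P\bA_0=-I$. Then $P$ is bounded on $\cK$, and $\kappa$ is uniformly continuous on a compact neighborhood of $\cK$ in $\Omega$. Hence, for small $\epsilon$,
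\[
\|P\|\,\|\bA(\Pi,\kappa(\hat\Pi))-\bA_0\|\leq1/4
\]
whenever $\Pi\in\cK$ and $\|\hat\Pi-\Pi\|\leq\epsilon$. Along \eqref{online} this gives $\frac{d}{dt}x_c^TPx_c\leq-\frac12\|x_c\|^2$.
\end{Prf}

\begin{pro}\label{pro}
Find the least order of a stabilizing design, and of a regulating design, that is continuous or merely robust.
\end{pro}

We will prove upper bounds with continuous designs and lower bounds for robust ones. By Lemma \ref{lem:controb}, each bound then holds for both versions of Problem \ref{pro}.

\section{Output-Feedback Control Laws of Reduced Order}\label{sec:upper}

The constructions in this section use only standard realization arguments. Their interest lies in how closely they meet the lower bounds of Section \ref{sec:main}.

\subsection{Two Continuous Designs}
Let $W(s)=\sum_{i=0}^{n-1}W_is^i$ with $W_i\in\R^{m\times(m+p)}$. By the transpose of \eqref{comp}, the system
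\begin{equation}\label{tf}
\begin{aligned}
\dot\eta&=(\mathcal A^T\otimes I_m)\eta+\col(W_0,\dots,W_{n-1})\col(u,y),\\
u_f&=(\be_n^T\otimes I_m)\eta
\end{aligned}
\end{equation}
has $nm$ states and transfer matrix $W(s)/\Lambda(s)$.

\begin{thm}\label{thm:upper}
(i) There is a continuous stabilizing design of order $rn$ on $\Sigma$.\\
(ii) There is a continuous regulating design of order $p(n-p+1)+n_z$ on $\Sigma_S$.
\end{thm}

\begin{Prf}
Part (i). Let $\Pi$ be any stabilizable and detectable triple, and put $K=\mathsf K(\Pi)$, $L=\mathsf L(\Pi)$ and
\begin{align*}
\Lambda(s)&=\det(sI-A+LC),\\
W(s)&=K\operatorname{adj}(sI-A+LC)\,[B\;\;L].
\end{align*}
These polynomials are continuous in $\Pi$ and unchanged by \eqref{sim}. Take the controller \eqref{tf} with $u=u_f$. With the loop broken at $u$, the transfer matrix from $u$ to $u_f$ is
\[
K(sI-A+LC)^{-1}\big(B+LC(sI-A)^{-1}B\big)=K(sI-A)^{-1}B .
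\]
Hence the closed-loop characteristic polynomial is
\begin{multline*}
\det(sI-A)\,\Lambda(s)^m\det\big(I-K(sI-A)^{-1}B\big)\\
=\Lambda(s)^m\det(sI-A-BK),
\end{multline*}
which is Hurwitz. This gives order $nm$.

To obtain order $np$, apply the construction to $(A^T,C^T,B^T)$, and replace the resulting $(A_c,B_c,C_c)$ by $(A_c^T,C_c^T,B_c^T)$. This transposes the matrix \eqref{cl}.

Part (ii). Assumption \ref{a4} implies that $C$ has rank $p$. By observability, the rank of $\col(C,\dots,CA^j)$ increases with $j$ until it reaches $n$. Thus
\[
\cO=\col(C,CA,\dots,CA^{n-p})
\]
has full column rank. Put $\cO^\dagger=(\cO^T\cO)^{-1}\cO^T$ and $\Theta=I-\cO\cO^\dagger$. Let $L=\mathsf L(\Pi)$ and $[K_x\;K_z]=\mathsf K(Y,J,\bdiag(C,I_{n_z}))$. The last triple is stabilizable by Lemma \ref{lem:im} and observable by Assumption \ref{a2}. Take the control law formed by \eqref{im} and
\begin{equation}\label{reg}
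\begin{aligned}
u&=K_x\cO^\dagger\chi+K_zz,\\
\dot\chi&=\big(\cO(A-LC)\cO^\dagger-\Theta\big)\chi+\cO Bu+\cO Ly .
\end{aligned}
\end{equation}
Its matrices are continuous in $\Pi$. Under \eqref{sim}, the matrices $\cO$, $\cO^\dagger$, $K_x$, $K_z$ and $L$ become $\cO T^{-1}$, $T\cO^\dagger$, $K_xT^{-1}$, $K_z$ and $TL$, so \eqref{reg} is unchanged.

Since $\cO^\dagger\Theta=0$ and $\Theta\cO=0$, the vector $\hat x=\cO^\dagger\chi$ satisfies $\dot{\hat x}=(A-LC)\hat x+Bu+Ly$, while $\Theta\chi$ decays as $e^{-t}$. Moreover, $\chi=\cO\hat x+\Theta\chi$. Each closed-loop eigenvalue is therefore $-1$, an eigenvalue of $A-LC$, or an eigenvalue of $Y+J[K_x\;K_z]$. Lemma \ref{lem:im} gives regulation.
\end{Prf}

\begin{rem}\label{rem:half}
In \eqref{LH}, the transfer matrix from $\col(u,y)$ to $K_\zeta\zeta$ has the form $W(s)/\Lambda(s)$. Replacing $K_\zeta\zeta$ by the output $u_f$ of \eqref{tf} leaves the loop transfer matrix unchanged, and only removes the factor $\Lambda(s)^p$ from the closed-loop characteristic polynomial. Thus any gain learned by the method of \cite{LH2026} can be implemented with $nm+n_z$ states.
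\end{rem}

\subsection{Implementation from a Finite Record}
For controllable plants, these designs require only one finite record. Fix $0<t_1<\dots<t_m<t_f$, and let the $j$th input be a unit step at time $t_j$.

\begin{thm}\label{thm:record}
Let $\mathcal Q$ be a compact set of tuples $(\Pi,E,x(0),v(0))$ with $\Pi\in\Sigma^c$. There are an $\epsilon>0$ and a continuous map $\Phi$, from the continuous functions $[0,t_f]\to\R^p$ with the uniform norm to the controllers of order $rn$, with the following property. If $y$ is the output of a tuple in $\mathcal Q$ and $\sup_t\|\tilde y(t)-y(t)\|\leq\epsilon$, then $\Phi(\tilde y)$ stabilizes $\Pi$. If $\Pi\in\Sigma_S^c$ throughout $\mathcal Q$, the same holds for regulation with order $p(n-p+1)+n_z$.
\end{thm}

\begin{Prf}
The jump of $y^{(i+1)}$ at $t_j$ is $CA^iB\be_j$. So the record determines the transfer matrix, and hence the minimal triple $\Pi$ up to similarity. The design $\kappa$ of Theorem \ref{thm:upper} can therefore be written as $\kappa(\Pi)=\Phi(y)$.

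The map from $\mathcal Q$ onto its set of records is continuous on a compact space, so it is a quotient map. Thus $\Phi$ is continuous on that compact set. Extend $\Phi$ to all continuous functions by the Tietze theorem, keeping \eqref{im} fixed in the case of regulation. The function $\alpha(\bA(\Pi,\Phi(y+w)))$ is continuous in the tuple and in $w$, and is negative at $w=0$. Compactness of $\mathcal Q$ gives $\epsilon$, and Lemma \ref{lem:im} gives regulation.
\end{Prf}

Theorem \ref{thm:record} is an existence statement. It makes no claim about numerical conditioning.

\section{Main Results}\label{sec:main}

In this section we prove the lower bounds. Call two triples \emph{orthogonally similar} if they are related by \eqref{sim} with $T$ orthogonal.

\begin{defn}\label{def:obs}
A compact set $\cK$ of triples \emph{obstructs order $N$} if there is a $\gamma>0$ with the following property. For every continuous map $\kappa$ from $\cK$ to the controllers of order $N$ that takes the same value at orthogonally similar triples, some $\Pi\in\cK$ satisfies $\alpha(\bA(\Pi,\kappa(\Pi)))\geq\gamma$.
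\end{defn}

We will build such sets from transfer matrices of the form $c(s)b(s)^T/a(s)$. A controller fails on such a plant if a certain vector in $\R^N$, linear in $c$, vanishes. The data cannot distinguish $(c,b)$ from $(-c,-b)$, so this vector is an odd function of the pair. A Borsuk--Ulam argument then forces it to vanish somewhere.

\subsection{Three Lemmas}
The first lemma extends the familiar fact that static output feedback cannot change the trace of $A$ when $CB=0$.

\begin{lem}\label{lem:trace}
Let $\Pi$ have order $h$, let $a(s)=\det(sI-A)$, and suppose that
\[
C(sI-A)^{-1}B=c(s)b(s)^T/a(s),
\]
where $c=\sum_jc_js^j\in\R^p[s]$ and $b\in\R^m[s]$ are nonzero and $\deg c+\deg b\leq h-1$. If a controller $k$ satisfies
\begin{equation}\label{vanish}
\sum_{j=0}^{h-1}A_c^jB_cc_j=0,
\end{equation}
then $\alpha(\bA(\Pi,k))\geq(\tr A)/h$.
\end{lem}

\begin{Prf}
Let $H(s)=C_c(sI-A_c)^{-1}B_c$. We have
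\[
s^j(sI-A_c)^{-1}=\sum_{i=0}^{j-1}s^{j-1-i}A_c^i+(sI-A_c)^{-1}A_c^j .
\]
By \eqref{vanish}, $w(s)=H(s)c(s)$ is therefore either zero or a polynomial of degree less than $\deg c$. Taking a Schur complement in \eqref{cl} gives
\begin{align*}
\det(sI-\bA)&=\det(sI-A_c)\,a\,\det\big(I_p-cb^TH/a\big)\\
&=\det(sI-A_c)\,(a-b^Tw).
\end{align*}
The polynomial $b^Tw$ has no term of degree $h-1$ or higher. Hence $a-b^Tw$ is monic of degree $h$, and its roots add up to $\tr A$. One of them has real part at least $(\tr A)/h$.
\end{Prf}

Let $\mathcal G_h$ be the set of pairs $(c,b)$ of nonzero elements of $\R^r[s]$ with $\deg c+\deg b\leq h-1$. Dividing the allowed degree equally between $c$ and $b$ would give only about half of the desired bound. The next lemma passes the degree from one factor to the other.

\begin{lem}\label{lem:odd}
For every $h\geq1$ there is a continuous map $\theta\mapsto(c_\theta,b_\theta)$ from $\mathbb S^{rh-1}$ to $\mathcal G_h$ with $(c_{-\theta},b_{-\theta})=(-c_\theta,-b_\theta)$.
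\end{lem}

\begin{Prf}
For $h=1$ take $c_\theta=b_\theta=\theta$. Suppose the map exists for $h$. Write a point of $\mathbb S^{r(h+1)-1}$ as $(\sqrt{1-\tau}\,\theta,\sqrt\tau\,\vartheta)$, with $\theta\in\mathbb S^{rh-1}$, $\vartheta\in\mathbb S^{r-1}$ and $\tau\in[0,1]$. Assign to it the value at $\tau$ of the piecewise linear path whose vertices, at $\tau=0,\frac14,\frac12,\frac34,1$, are
\[
(c_\theta,b_\theta),\;\;(sc_\theta,b_\theta),\;\;(\vartheta,b_\theta),\;\;(\vartheta,sb_\theta),\;\;(\vartheta,\vartheta).
\]
On the first two segments, the first entry is $(1-t+ts)c_\theta$ or $(1-t)sc_\theta+t\vartheta$ with $t\in[0,1]$. The former is a product of nonzero polynomials. The latter equals $sc_\theta$ at $t=0$ and has a nonzero constant term for $t>0$. Both have degree at most $\deg c_\theta+1$. On the last two segments the first entry is constant, and the same argument applies to the second entry. So the path stays in $\mathcal G_{h+1}$.

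The path is continuous in $(\theta,\vartheta,\tau)$ and odd in $(\theta,\vartheta)$. It does not depend on $\vartheta$ at $\tau=0$, or on $\theta$ at $\tau=1$. It therefore defines a continuous odd map on $\mathbb S^{r(h+1)-1}$.
\end{Prf}

Turning these pairs into admissible plants requires further choices, which we will not make as functions of $\theta$. We treat them as additional unknowns and use the invariance of the Euler number modulo two \cite[Ch.~5]{Hirsch1976}, in the following form.

\emph{Fact.} Let a smooth real vector bundle over a compact manifold without boundary have rank equal to the dimension of the manifold. If some smooth section has an odd number of zeros, all nondegenerate, then every continuous section has a zero.

\begin{lem}\label{lem:BU}
Let $\mathcal M$ be a compact smooth manifold without boundary, possibly a point. Let $\mathcal V$ be a smooth real vector bundle over $\mathcal M$, of rank $\dim\mathcal M$, that has a smooth section $\sigma^0$ with exactly one zero, which is nondegenerate. Let $\sigma(\theta,\cdot)$, $\theta\in\mathbb S^D$, be sections of $\mathcal V$, jointly continuous in both arguments, with
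\[
\sigma(-\theta,\mu)=(-1)^\iota\sigma(\theta,\mu)
\]
for a fixed $\iota\in\{0,1\}$. Put $Z=\{(\theta,\mu):\sigma(\theta,\mu)=0\}$. If $N\leq D$, then every continuous $f:Z\to\R^N$ with $f(-\theta,\mu)=-f(\theta,\mu)$ has a zero.
\end{lem}

\begin{Prf}
By appending zeros, assume $N=D$. Extend $f$ from the closed set $Z$ to $\mathbb S^D\times\mathcal M$ by the Tietze theorem, and take the odd part in $\theta$. This does not change $f$ on $Z$.

Consider the bundle $\R^D\oplus\mathcal V$ over $\mathbb S^D\times\mathcal M$. Let the involution $\theta\mapsto-\theta$ act by $-1$ on $\R^D$ and by $(-1)^\iota$ on $\mathcal V$. The quotient is a bundle over $\mathbb{RP}^D\times\mathcal M$ whose rank equals the dimension of the base, and $(f,\sigma)$ is a continuous section of it. The smooth section
\[
\big(\col(\theta_1,\dots,\theta_D),\;\theta_{D+1}^{\iota}\,\sigma^0(\mu)\big)
\]
has exactly one zero in the quotient. Its derivative there is block diagonal with invertible blocks. By the Fact, $(f,\sigma)$ vanishes somewhere.
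\end{Prf}

\subsection{Obstructing Families of Plants}

\begin{thm}\label{thm:family}
For every $h\geq1$ there is a compact set of stabilizable and observable triples of order $h$ that obstructs every order $N<rh$. If $h$ is a power of two, all the triples can be taken controllable. If $h$ is even, then in either case their eigenvalues can be made to avoid any prescribed finite set.
\end{thm}

\begin{Prf}
Take $(c_\theta,b_\theta)$ from Lemma \ref{lem:odd}, append zeros so that $c_\theta\in\R^p[s]$ and $b_\theta\in\R^m[s]$, and put $R_\theta=c_\theta b_\theta^T$. Then
\begin{equation}\label{R}
R_\theta\neq0,\qquad \deg R_\theta\leq h-1,\qquad R_{-\theta}=R_\theta .
\end{equation}

\emph{Step 1: A realization.} Let $a(s)$ be a real monic polynomial with $h$ distinct roots, which we call poles. For each pole $\lambda$ with $\im\lambda\geq0$, let $\mathbb F_\lambda=\R$ if $\lambda$ is real and $\mathbb F_\lambda=\mathbb C$ otherwise. Let $\ell_\lambda$ be a line through the origin of $\mathbb F_\lambda^p$ that contains $c_\theta(\lambda)$, and choose a unit vector $\phi_\lambda\in\ell_\lambda$. Consider the system with states $\xi_\lambda\in\mathbb F_\lambda$ given by
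\begin{equation}\label{modal}
\begin{aligned}
\dot\xi_\lambda&=\lambda\xi_\lambda+\frac{\phi_\lambda^*R_\theta(\lambda)}{a'(\lambda)}u,\\
y&=\sum_{\im\lambda=0}\phi_\lambda\xi_\lambda+2\sum_{\im\lambda>0}\re(\phi_\lambda\xi_\lambda).
\end{aligned}
\end{equation}
Separating real and imaginary parts gives a real triple of order $h$ with characteristic polynomial $a$.

Since $\phi_\lambda\phi_\lambda^*R_\theta(\lambda)=R_\theta(\lambda)$, partial fractions show that its transfer matrix is $R_\theta/a$. It is observable, because the poles are distinct and $\phi_\lambda\neq0$. The mode $\lambda$ is controllable exactly when $R_\theta(\lambda)\neq0$. Other choices of the vectors $\phi_\lambda$, or of the ordering of the states, give orthogonally similar triples.

\emph{Step 2: The obstruction.} Let $Z$ be as in Lemma \ref{lem:BU} with $D=rh-1$. Suppose that poles and lines as in Step 1 are assigned to each $(\theta,\mu)\in Z$ so that
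\begin{itemize}
\item[(a)] near each point of $Z$ they can be labeled continuously;
\item[(b)] they are the same at $(\theta,\mu)$ and $(-\theta,\mu)$;
\item[(c)] the sum of all $h$ poles is at least $h\gamma$ for a fixed $\gamma>0$.
\end{itemize}
Let $\cK$ be the set of all triples orthogonally similar to one of the resulting triples \eqref{modal}. By (a), $Z$ is covered by finitely many compact sets on which \eqref{modal} can be chosen continuously. Since the orthogonal group is compact, so is $\cK$.

Let $\kappa$ be as in Definition \ref{def:obs}, with $N<rh$. Its value $(A_c,B_c,C_c)$ at \eqref{modal} is a well-defined continuous function on $Z$. By (b) and \eqref{R}, this function is even in $\theta$. Hence, with $c_{\theta,j}$ the coefficients of $c_\theta$,
\[
f(\theta,\mu)=\sum_{j=0}^{h-1}A_c^jB_cc_{\theta,j}\in\R^N
\]
is continuous and odd in $\theta$. It has a zero by Lemma \ref{lem:BU}. There, Lemma \ref{lem:trace} and (c) give $\alpha(\bA(\Pi,\kappa(\Pi)))\geq\gamma$. Thus $\cK$ obstructs order $N$. It remains to construct $Z$.

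\emph{Step 3: Stabilizable plants.} Fix distinct points $s_1,\dots,s_h$ on the imaginary axis, forming a set closed under conjugation. Put
\[
g_i(\theta)=\|R_\theta(s_i)\|^2,\qquad \bar g(\theta)=\frac1h\sum_{i=1}^hg_i(\theta).
\]
By \eqref{R}, $R_\theta$ cannot vanish at all $h$ points. By compactness, $\bar g\geq g_0$ for some $g_0>0$. For $\varepsilon>0$, define the poles
\begin{equation}\label{poles1}
\lambda_i(\theta)=s_i+\varepsilon\big(g_i(\theta)-\tfrac12\bar g(\theta)\big).
\end{equation}
They are distinct, closed under conjugation, continuous and even in $\theta$. Their sum is $\varepsilon h\bar g/2$, so (c) holds with $\gamma=\varepsilon g_0/2$.

If $\re\lambda_i(\theta)\geq0$, then $\|R_\theta(s_i)\|^2\geq g_0/2$. By uniform continuity we can fix $\varepsilon$ so small that this implies $R_\theta(\lambda_i(\theta))\neq0$ for all $\theta$ and $i$. Then \eqref{modal} is stabilizable.

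Let $\mathcal M$ be the product, over the indices with $\im s_i\geq0$, of the projective spaces of lines $\ell_i$ in $\mathbb F_{s_i}^p$. Let $\mathcal V$ have fiber $\bigoplus_i\ell_i^\perp$, so that its real rank is $\dim\mathcal M$. Define the $i$th component of $\sigma^0$ as the orthogonal projection of $\be_1$ onto $\ell_i^\perp$. It vanishes only when $\ell_i$ is spanned by $\be_1$. When $\ell_i$ is spanned by $\be_1+\delta$ with $\delta\perp\be_1$, it equals $-\delta+O(\|\delta\|^2)$. So $\sigma^0$ has exactly one zero, which is nondegenerate.

Define the $i$th component of $\sigma$ as the orthogonal projection of $c_\theta(\lambda_i(\theta))$ onto $\ell_i^\perp$. It is odd in $\theta$. On its zero set $Z$ we have $c_\theta(\lambda_i)\in\ell_i$, and the poles \eqref{poles1} and lines $\ell_i$ satisfy (a)--(c). This proves the first claim.

If $h$ is even, the $s_i$ can be chosen outside a prescribed finite set, and then so are the poles for small $\varepsilon$. If $h=1$, the only pole is positive, so the plants are controllable.

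\emph{Step 4: Controllable plants.} Let $h=2^{d+1}$ with $d\geq0$. We place the poles so that $\|R_\theta\|$ has the same value at all of them. The binary tree used for this comes from Gromov's generalization of the Borsuk--Ulam theorem \cite{Gromov2003, Memarian2011}.

Take the complete rooted binary tree of depth $d$. It has $2^d$ leaves and $2^d-1$ pairs of siblings. Let $\mathbb T$ be the torus of labelings $\nu$ of the non-root vertices by unit complex numbers such that siblings have opposite labels. Let $V$ be the vector space of real labelings with the same property. Both have dimension $2^d-1$.

The automorphism group $\Gamma$ of the rooted tree has $2^{2^d-1}$ elements and acts on $\mathbb T$ and $V$ by permuting labels. The action on $\mathbb T$ is free. Indeed, a moved vertex nearest to the root is sent to its sibling, which has a different label. Put $\mathcal M=\mathbb T/\Gamma$ and $\mathcal V=(\mathbb T\times V)/\Gamma$. Sections of $\mathcal V$ are equivariant maps from $\mathbb T$ to $V$. The map $\sigma^0(\nu)=\im\nu$ has $2^{2^d-1}$ zeros, all nondegenerate. They form a single orbit, so $\sigma^0$ has exactly one zero on $\mathcal M$.

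Fix $\lambda_0$ with $\re\lambda_0\geq1$ and $\im\lambda_0\geq1$. For a leaf $\beta$, let $\beta_j$ be the vertex of depth $j$ on the path from the root to $\beta$, and put
\[
\lambda_\beta(\nu)=\lambda_0+\sum_{j=1}^d3^{-j}\nu_{\beta_j}.
\]
These points lie within $1/2$ of $\lambda_0$ and are permuted by $\Gamma$. They are distinct: if two paths first differ at depth $j$, the corresponding points are at distance at least $2\cdot3^{-j}-2\sum_{i>j}3^{-i}>0$. We take them and their conjugates as the $h$ poles. Then (c) holds with $\gamma=1/2$.

For a vertex $\omega$, let $g_\omega(\theta,\nu)$ be the sum of $\|R_\theta(\lambda_\beta(\nu))\|^2$ over the leaves $\beta$ of the subtree rooted at $\omega$. For each non-root vertex define $\sigma_\omega=g_\omega-g_{\omega'}$, where $\omega'$ is the sibling of $\omega$. Then $\sigma$ is equivariant in $\nu$ and even in $\theta$. On its zero set $Z$, each $g_\omega$ is half of the value at the parent of $\omega$. So $\|R_\theta\|$ takes one value at all the points $\lambda_\beta$, and also at their conjugates. By \eqref{R}, this value is not zero.

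Consequently, on $Z$ the vectors $c_\theta(\lambda_\beta)$ are nonzero and determine the lines. Conditions (a) and (b) hold, and every mode of \eqref{modal} is controllable. A prescribed finite set is avoided by taking $\re\lambda_0$ large.
\end{Prf}

Two more lemmas are needed. The first enlarges the plants by a fixed block.

\begin{lem}\label{lem:add}
Let a compact set $\cK$ of triples of order $h$ obstruct every order less than $rh$. Fix a triple $(A_0,B_0,C_0)$ of order $n-h$ and a number $\delta>0$, and put
\[
\Pi^+=\big(\bdiag(A,A_0),\;\col(B,B_0),\;[\delta C\;\;C_0]\big).
\]
Then $\cK^+=\{\Pi^+:\Pi\in\cK\}$ obstructs every order $N<(r+1)h-n$.
\end{lem}

\begin{Prf}
To a controller $k$ of order $N$ associate
\[
k^+=\left(\begin{bmatrix}A_0&B_0C_c\\B_cC_0&A_c\end{bmatrix},\begin{bmatrix}0\\\delta B_c\end{bmatrix},\begin{bmatrix}0&C_c\end{bmatrix}\right).
\]
Its order is $N+n-h<rh$, and $\bA(\Pi^+,k)=\bA(\Pi,k^+)$. If $\kappa$ is as in Definition \ref{def:obs} for $\cK^+$, then $\Pi\mapsto\kappa(\Pi^+)^+$ is such a map for $\cK$. The claim follows.
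\end{Prf}

The second removes continuity by convexification, in the spirit of the extension of Brockett's condition to discontinuous feedback in \cite{Ryan1994}.

\begin{lem}\label{lem:disc}
Suppose that $\cK\subset\Omega$ obstructs order $N$. Let $\kappa$ be any design of order $N$ on $\Omega$, and let $\epsilon>0$. Then there are $\Pi\in\cK$ and a periodic piecewise constant $\hat\Pi(t)\in\Omega$, with $\|\hat\Pi(t)-\Pi\|\leq\epsilon$, for which \eqref{online} has an exponentially growing solution. In particular, $\kappa$ is not robust.
\end{lem}

\begin{Prf}
Let $\operatorname{dist}(\Pi,\Pi')$ be the minimum of $\|\Pi-T\cdot\Pi'\|$ over orthogonal $T$. It is continuous and is unchanged by orthogonal similarity of either argument. Choose $\Pi_1,\dots,\Pi_l\in\cK$ so that each point of $\cK$ is within $\epsilon/2$ of one of them. Normalize the functions $\max\{0,\epsilon-\operatorname{dist}(\Pi,\Pi_j)\}$ to have sum one on $\cK$, and call the results $\psi_j(\Pi)$.

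The map $\bar\kappa(\Pi)=\sum_j\psi_j(\Pi)\kappa(\Pi_j)$ satisfies the conditions of Definition \ref{def:obs}. Since \eqref{cl} is affine in $k$, there is therefore a $\Pi\in\cK$ with
\[
\alpha\Big(\sum_j\psi_j\bA_j\Big)\geq\gamma,
\]
where $\psi_j=\psi_j(\Pi)$ and $\bA_j=\bA(\Pi,\kappa(\Pi_j))$.

For each $j$ with $\psi_j>0$, some triple $\Pi_j'$ similar to $\Pi_j$ lies within $\epsilon$ of $\Pi$, and $\kappa(\Pi_j')=\kappa(\Pi_j)$. For a positive integer $M$, let $\hat\Pi(t)$ have period $1/M$ and equal $\Pi_j'$ for a time $\psi_j/M$ in each period. The transition matrix of \eqref{online} over $[0,1]$ is
\[
\big(e^{\psi_l\bA_l/M}\cdots e^{\psi_1\bA_1/M}\big)^M .
\]
By the Lie product formula it converges to $\exp(\sum_j\psi_j\bA_j)$, whose spectral radius is at least $e^\gamma$. So its spectral radius exceeds one for large $M$.
\end{Prf}

\subsection{The Least Order for Stabilization}

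\begin{thm}\label{thm:stab}
(i) On $\Sigma$, the least order of a continuous stabilizing design and the least order of a robust design are both equal to
\[
n\min\{m,p\}.
\]
(ii) On $\Sigma^c$, both least orders lie between $(r+1)h-n$ and $rn$, where $h$ is the largest power of two not exceeding $n$. In particular, they equal $rn$ if $n$ is a power of two, and exceed $(r-1)n/2$ for every $n$.
\end{thm}

\begin{Prf}
The upper bounds follow from Theorem \ref{thm:upper} and Lemma \ref{lem:controb}. By Lemmas \ref{lem:controb} and \ref{lem:disc}, the lower bounds follow once we find obstructing subsets of $\Sigma$ and $\Sigma^c$.

Part (i). Apply Theorem \ref{thm:family} with $h=n$.

Part (ii). Take the controllable family $\cK$ of Theorem \ref{thm:family}. If $h<n$, apply Lemma \ref{lem:add} with $\delta=1$ and a minimal triple $(A_0,B_0,C_0)$ whose spectrum is disjoint from the bounded set of eigenvalues occurring in $\cK$. The Hautus test gives $\cK^+\subset\Sigma^c$. The last assertion holds because $h>n/2$.
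\end{Prf}

\begin{rem}\label{rem:scope}
Each hypothesis on the design matters. If the state coordinates are given, the usual observer-based controller is continuous in $(A,B,C)$ and has order $n$. If neither continuity nor robustness is required, one may select a realization in each similarity class and again use $n$ states. This is harmless when the design is computed once and then frozen. Theorem \ref{thm:stab} also does not cover schemes that use hysteresis, a dwell time, or resets of $\rho$, or smaller classes of plants such as those with prescribed observability indices.
\end{rem}

\begin{rem}
A feedthrough term $D_cy$ in the control saves at most $r$ states on $\Sigma$. In Lemma \ref{lem:trace}, the polynomial $w$ then has degree at most $\deg c$, so the conclusion holds when $\deg c+\deg b\leq h-2$. For $n\geq2$, using the map into $\mathcal G_{n-1}$ in Steps 1--3 gives the lower bound $r(n-1)$.
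\end{rem}

\subsection{The Least Order for Output Regulation}
The plants of Theorem \ref{thm:family} have transfer matrices of rank one, so they violate Assumption \ref{a4} when $p\geq2$. Lemma \ref{lem:add} repairs this at a cost that does not grow with $n$.

\begin{thm}\label{thm:reg}
Let Assumption \ref{a3} hold and let $p\leq\min\{m,n\}$.\\
(i) Let $N^*$ be the least order of a continuous regulating design on $\Sigma_S$, or of a robust regulating design on $\Sigma_S$. Then
\[
pn-(p+1)^2\;\leq\;N^*\;\leq\;pn-p(p-1)+n_z .
\]
The lower bound holds for every robust design on $\Sigma_S$, regulating or not.\\
(ii) Every robust design on $\Sigma_S^c$ has order at least $(p+1)h-n$ for each power of two $h$ with $2\leq h\leq n-p$.
\end{thm}

\begin{Prf}
The upper bound follows from Theorem \ref{thm:upper}(ii) and Lemma \ref{lem:controb}. For the lower bounds, note that $r=p$. Let $h$ be even with $2\leq h\leq n-p$. Take $\cK$ from Theorem \ref{thm:family}, with eigenvalues avoiding $\lambda(S)$, and controllable if $h$ is a power of two.

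Choose distinct $d_1,\dots,d_{n-h}>0$ so large that no $-d_j$ is an eigenvalue occurring in $\cK$. Let $A_0=\operatorname{diag}(-d_1,\dots,-d_{n-h})$. Let the $j$th column of $C_0$ and of $B_0^T$ be the coordinate vector with index $\min\{j,p\}$. This triple is minimal, so $\cK^+\subset\Sigma$, and $\cK^+\subset\Sigma^c$ in the controllable case.

Since $n-h\geq p$, its transfer matrix is
\[
P_0(s)=[\operatorname{diag}(f_1(s),\dots,f_p(s))\;\;0],
\]
where each $f_i$ is a nonempty sum of terms $1/(s+d_j)$. These terms have positive real part when $\re s\geq0$. Thus $P_0(\lambda)$ has rank $p$ at each $\lambda\in\lambda(S)$.

At these points, the transfer matrices of the plants in $\cK$ are bounded uniformly over $\cK$. Hence, for small $\delta$, the transfer matrix of every $\Pi^+$ has rank $p$ on $\lambda(S)$. No point of $\lambda(S)$ is an eigenvalue of $\Pi^+$, so this is equivalent to Assumption \ref{a4}.

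Lemmas \ref{lem:add} and \ref{lem:disc} now give the lower bound $(p+1)h-n$, which proves (ii). For (i), take the largest even $h\leq n-p$. Then $h\geq n-p-1$, and so $(p+1)h-n\geq pn-(p+1)^2$. If $n-p\leq1$, the claimed lower bound is negative and there is nothing to prove.
\end{Prf}

\begin{rem}
For square plants with $p$ and $S$ fixed, the order $2pn+n_z$ of the control law of \cite{LH2026} is asymptotically twice the least order as $n\to\infty$. After the replacement in Remark \ref{rem:half}, it is within $(p+1)^2+n_z$ of the lower bound. No robust design on $\Sigma_S$, whether based on filters or not, can reduce the leading term $pn$.
\end{rem}

\section{Implications for Learning Algorithms}\label{sec:alg}

Let $\mathcal D$ be a continuous map from $\Omega$ to a metric space that takes the same value at similar triples. We call $\mathcal D(\Pi)$ the data of $\Pi$. The record in Remark \ref{rem:data} is an example, and so are its filtered versions and the integrals of their products used in VI.

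\begin{thm}\label{thm:alg}
Let $N$ be less than the lower bound given for $\Omega$ in Theorem \ref{thm:stab} or \ref{thm:reg}.\\
(i) If a controller of order $N$ is a continuous function of the data, then the closed loop is exponentially unstable for a nonempty open set of plants in $\Omega$. This set contains controllable plants.\\
(ii) Suppose that an iteration produces controllers $k_0,k_1,\dots$ of order $N$, each a continuous function of the data, and that $k_{j+1}$ stabilizes the plant whenever $k_j$ does. Then some plant in $\Omega$ is stabilized by none of the iterates.\\
(iii) Let $\mathcal L(\mathcal D,X)<0$ be an LMI in a finite-dimensional variable $X$, with coefficients continuous in the data. Let a controller of order $N$ be recovered by a continuous function of the feasible pairs $(\mathcal D,X)$. Then, for some plant in $\Omega$, either the LMI is infeasible or some feasible $X$ gives a controller that does not stabilize the plant.
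\end{thm}

\begin{Prf}
The proofs of Theorems \ref{thm:stab} and \ref{thm:reg} provide a set $\cK\subset\Omega$ that obstructs order $N$.

Part (i). The closed-loop value of $\alpha$ is continuous on $\Omega$ and is at least $\gamma$ at some point of $\cK$. It is positive near that point, and controllable triples are dense.

Part (ii). The plants of $\cK$ that are not stabilized by $k_j$ form a nonempty compact set. These sets decrease with $j$, so they have a common point.

Part (iii). Suppose the LMI is feasible for every plant in $\cK$. A feasible point remains feasible for nearby data. So the compact set $\mathcal D(\cK)$ has a finite open cover with a fixed feasible point $X_j$ on each member. Let $\psi_j$ be a subordinate partition of unity. By convexity, $\sum_j\psi_j(\mathcal D)X_j$ is feasible, and it is continuous in the data. By Definition \ref{def:obs}, the recovered controller fails for some plant in $\cK$.
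\end{Prf}

\begin{rem}
Part (i) applies to any map that is continuous on all records, such as a neural network with continuous activations. If such a map stabilizes almost every controllable and observable plant, it needs $rn$ controller states, whether or not $n$ is a power of two. Part (iii) contrasts with the model-based case, where an LMI yields controllers of order $n$ \cite{SGC1997}.
\end{rem}

\section{Numerical Examples}\label{sec:eg}

\subsection{A First-Order Plant}
Let $n=1$ and $m=p=2$, and consider the plants
\[
\dot x=x+\phi^Tu,\qquad y=\phi x,\qquad \phi\in\mathbb S^1 .
\]
The data determine $\phi\phi^T$ but not the sign of $\phi$. With either sign $\hat\phi=\pm\phi$, the controller
\[
\dot\rho=-3\rho+2\hat\phi^Ty,\qquad u=-2\hat\phi\rho
\]
places both closed-loop eigenvalues at $-1$. Requiring the first nonzero entry of $\hat\phi$ to be positive gives a stabilizing design of order one for this family.

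Now let $\phi=\be_2$. The nearby plants with vectors $\col(\pm\sin\delta,\cos\delta)$, where $\delta>0$ is small, are assigned $\hat\phi=\col(\sin\delta,\pm\cos\delta)$. As $\delta\to0$, the corresponding matrices in \eqref{online} tend to
\[
\bA_\pm=\begin{bmatrix}1&\mp2\\\pm2&-3\end{bmatrix}.
\]
Suppose each is used in turn for a time $\tau$. With $\Delta=\operatorname{diag}(1,-1)$, the transition matrix over one period is $(\Delta e^{\tau\bA_+})^2$, and
\[
\Delta e^{\tau\bA_+}=e^{-\tau}\begin{bmatrix}1+2\tau&-2\tau\\-2\tau&-1+2\tau\end{bmatrix}.
\]
The largest eigenvalue of this matrix is $e^{-\tau}(2\tau+\sqrt{1+4\tau^2})$. It is about $1.56$ for $\tau=1$ and $1.10$ for $\tau=2$. Thus arbitrarily small errors destabilize the loop even when updates occur only every two seconds.

With $rn=2$ states the sign is no longer needed. The controller
\[
\dot\rho=-3\rho+2y,\qquad u=-2\phi\phi^T\rho
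\]
is continuous in $\phi\phi^T$ and gives the closed-loop eigenvalues $-1,-1,-3$.

\subsection{Comparison of Orders}
Let $n=30$ and $m=p=5$, with one sinusoidal exogenous signal, so that $q=2$ and $n_z=10$. Table \ref{tab} lists the resulting orders.

\begin{table}[!ht]
\caption{Comparison of regulator orders}\label{tab}
\centering
\begin{tabular}{|l|c|c|}\hline
Method & Order & Value\\ \hline
Control law in \cite{Xie2023} & $n(m+p+q)+n_z$ & 370\\ \hline
Control law in \cite{LH2026} & $n(m+p)+n_z$ & 310\\ \hline
Remark \ref{rem:half} & $nm+n_z$ & 160\\ \hline
Theorem \ref{thm:upper}(ii) & $p(n-p+1)+n_z$ & 140\\ \hline
Lower bound for robust designs & $pn-(p+1)^2$ & 114\\ \hline
Model-based regulator & $n+n_z$ & 40\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:con}
We have studied how many states a strictly proper linear controller needs when it is chosen from the input-output behavior of the plant, either continuously or in a way that tolerates small online errors. For stabilizable and observable plants, stabilization takes exactly $n\min\{m,p\}$ states. With a known exosystem and under the non-resonance condition, output regulation takes $pn$ states up to a term bounded independently of $n$. For such designs, the growth of the controller order with the number of channels is unavoidable.

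Two questions remain open. We have not determined the exact order for controllable plants when $n$ is not a power of two, and the bounds in Theorem \ref{thm:reg}(i) differ by $3p+1+n_z$.

\begin{thebibliography}{99}

\bibitem{Bian2016}
T. Bian and Z. P. Jiang, ``Value iteration and adaptive dynamic programming for data-driven adaptive optimal control design'', \emph{Automatica}, vol. 71, pp. 348--360, 2016.

\bibitem{Bosso2025}
A. Bosso, M. Borghesi, A. Iannelli, G. Notarstefano and A. R. Teel, ``Data-driven control of continuous-time LTI systems via non-minimal realizations'', arXiv:2505.22505, 2025.

\bibitem{BP1970}
F. M. Brasch and J. B. Pearson, ``Pole placement using dynamic compensators'', \emph{IEEE Transactions on Automatic Control}, vol. 15, no. 1, pp. 34--43, 1970.

\bibitem{ByrnesHurt1979}
C. I. Byrnes and N. E. Hurt, ``On the moduli of linear dynamical systems'', \emph{Advances in Mathematics Supplementary Studies}, vol. 4, pp. 83--122, 1979.

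\bibitem{Chen2022}
C. Chen, L. Xie, K. Xie, F. L. Lewis and S. Xie, ``Adaptive optimal output tracking of continuous-time systems via output-feedback-based reinforcement learning'', \emph{Automatica}, vol. 146, 110581, 2022.

\bibitem{ChenFu2026}
Q. Chen, M. Liu, L. Wang, Z. Lin and M. Fu, ``Reinforcement learning-based output feedback LQR for continuous-time MIMO systems'', arXiv:2608.11750, 2026.

\bibitem{Delchamps1985}
D. F. Delchamps, ``Global structure of families of multivariable linear systems with an application to identification'', \emph{Mathematical Systems Theory}, vol. 18, pp. 329--380, 1985.

\bibitem{Francis1976}
B. A. Francis and W. M. Wonham, ``The internal model principle of control theory'', \emph{Automatica}, vol. 12, no. 5, pp. 457--465, 1976.

\bibitem{Gromov2003}
M. Gromov, ``Isoperimetry of waists and concentration of maps'', \emph{Geometric and Functional Analysis}, vol. 13, pp. 178--215, 2003.

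\bibitem{Hazewinkel1977}
M. Hazewinkel, ``Moduli and canonical forms for linear dynamical systems II: The topological case'', \emph{Mathematical Systems Theory}, vol. 10, pp. 363--385, 1977.

\bibitem{HK1976}
M. Hazewinkel and R. E. Kalman, ``On invariants, canonical forms and moduli for linear, constant, finite dimensional, dynamical systems'', \emph{Lecture Notes in Economics and Mathematical Systems}, vol. 131, pp. 48--60, Springer, 1976.

\bibitem{Hirsch1976}
M. W. Hirsch, \emph{Differential Topology}, Springer, 1976.

\bibitem{Huang2004}
J. Huang, \emph{Nonlinear Output Regulation: Theory and Applications}, SIAM, 2004.

\bibitem{Jiang2012}
Y. Jiang and Z. P. Jiang, ``Computational adaptive optimal control for continuous-time linear systems with completely unknown dynamics'', \emph{Automatica}, vol. 48, no. 10, pp. 2699--2704, 2012.

\bibitem{Kreisselmeier1977}
G. Kreisselmeier, ``Adaptive observers with exponential rate of convergence'', \emph{IEEE Transactions on Automatic Control}, vol. 22, no. 1, pp. 2--8, 1977.

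\bibitem{Kucera1972}
V. Ku\v{c}era, ``A contribution to matrix quadratic equations'', \emph{IEEE Transactions on Automatic Control}, vol. 17, no. 3, pp. 344--347, 1972.

\bibitem{LH2026}
H. Lin and J. Huang, ``Data-driven output-based approach to the output regulation problem of unknown linear systems via value iteration'', arXiv:2601.02748, 2026.

\bibitem{LLH2025}
L. Lin, H. Lin and J. Huang, ``A new approach to the data-driven output-based LQR problem of continuous-time linear systems'', arXiv:2509.18819, 2025.

\bibitem{Memarian2011}
Y. Memarian, ``On Gromov's waist of the sphere theorem'', \emph{Journal of Topology and Analysis}, vol. 3, no. 1, pp. 7--36, 2011.

\bibitem{Rizvi2019}
S. A. A. Rizvi and Z. Lin, ``Reinforcement learning-based linear quadratic regulation of continuous-time systems using dynamic output feedback'', \emph{IEEE Transactions on Cybernetics}, vol. 50, no. 11, pp. 4670--4679, 2020.

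\bibitem{Ryan1994}
E. P. Ryan, ``On Brockett's condition for smooth stabilizability and its necessity in a context of nonsmooth feedback'', \emph{SIAM Journal on Control and Optimization}, vol. 32, no. 6, pp. 1597--1604, 1994.

\bibitem{SGC1997}
C. Scherer, P. Gahinet and M. Chilali, ``Multiobjective output-feedback control via LMI optimization'', \emph{IEEE Transactions on Automatic Control}, vol. 42, no. 7, pp. 896--911, 1997.

\bibitem{TZL2023}
Y. Tang, Y. Zheng and N. Li, ``Analysis of the optimization landscape of linear quadratic Gaussian (LQG) control'', \emph{Mathematical Programming}, vol. 202, pp. 399--444, 2023.

\bibitem{XieNi2026}
J. Xie, Y.-H. Ni, Y. Yang and B. Xu, ``Data-enabled policy and value iteration for continuous-time linear quadratic output feedback control'', arXiv:2603.14386, 2026.

\bibitem{Xie2023}
K. Xie, Y. Zheng, W. Lan and X. Yu, ``Adaptive optimal output regulation of unknown linear continuous-time systems by dynamic output feedback and value iteration'', \emph{Control Engineering Practice}, vol. 141, 105675, 2023.

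\bibitem{NewParam2026}
``A new approach of state parametrization for data-driven output feedback LQR'', arXiv:2612.30533.

\bibitem{Convex2027}
``When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification'', arXiv:2612.42821.

\end{thebibliography}
\end{document}
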